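# The Summed Start-up Costs of Many Units: A Tight Bound on the Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the start-up costs of a single unit is known. We determine the integrality gap that remains when many units serve a common demand over $T$ periods. With these hulls and the flow cover inequalities of the individual periods, the worst-case gap is $\Theta(\sqrt{\log T})$. The upper bound holds for any number of units, arbitrary capacities, convex piecewise linear production costs and nondecreasing start-up costs, and comes with a deterministic polynomial algorithm. The lower bound already holds for exponential start-up costs. For concave start-up costs, no efficiently separable class of multi-unit inequalities reduces the gap to $(\log T)^{1/2-\varepsilon}$, unless NP has quasi-polynomial algorithms.

## 1 Introduction

The cost of starting a thermal unit grows with the time it has spent offline. How this dependence is modeled strongly affects the integrality gap of a Unit Commitment problem, and a series of increasingly tight formulations has been proposed (e.g. Carrión and Arroyo, 2006; Morales-España et al., 2013). For a single unit this development is complete. Brandenberg, Huber and Silbernagl (2015) describe the convex hull of the summed start-up costs in the concave case by their *binary tree inequalities* (BTIs), and flow formulations cover general costs (Queyranne and Wolsey, 2017; Knueven et al., 2020). Any remaining gap comes from the demand, which couples the units. Brandenberg et al. therefore close by asking for inequalities that bound the start-up costs of several units together.

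Little is known about the size of this remaining gap. The estimate of Bertsekas et al. (1983) is additive, and is informative when there are many more units than periods. The closest algorithmic results concern servers in data centers. For servers with several sleep states, which correspond to concave start-up costs, Albers (2017) obtains an approximation factor equal to the number of server types. For constant start-up costs and convex operating costs, Albers and Quedenfeld (2021) give an approximation scheme that is exponential in the number of types, and they point out the lack of a rounding method. Independently of the number of types, the generic bound is $O(\log T)$, by threshold rounding as in Chekuri and Ene (2011). If costs may vary from period to period, the problem contains Set Cover on $T$ elements, and this bound cannot be improved (Feige, 1998).

We show that for units whose cost data are constant in time, the true order is $\sqrt{\log T}$. We work in the basic model of Section 2, which has periods of equal length, allows surplus production, and has no ramping limits or minimum up- and downtimes. In this model,

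- the single-unit hulls, together with the flow cover inequalities of each period, have gap $O(\sqrt{\log T})$, and a solution within this factor can be found in polynomial time (Theorem 7). For exponential start-up costs, $T$ may be replaced by the cooling and break-even times of the units (Corollary 8);
- the gap is $\Omega(\sqrt{\log T})$ for exponential start-up costs and identical capacities (Theorem 10), even after adding all valid multi-unit inequalities on windows of $T/2$ periods (Proposition 11);
- for concave start-up costs, approximating the optimal value within $(\log T)^{1/2-\varepsilon}$ is quasi-NP-hard (Theorem 13). Hence, in the worst case, no tractable formulation improves on the exponent $1/2$ attained by the BTIs and flow covers.

The two negative results carry over to every model that contains ours as a special case.

## 2 Preliminaries

There are $T\ge2$ periods of length 1, and logarithms are binary unless a base is given. Each unit $i\in\mathcal I$ has a cost $B_i\ge 0$ per online period, an offline time $\mathrm{PDT}_i\ge0$ before period 1, and a nondecreasing start-up cost function $\mathrm{CU}_i$ with $\mathrm{CU}_i(0)=0$. The usual example is the *exponential* function

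$$\mathrm{CU}_i(L)=V_i\,(1-e^{-\lambda_iL})+F_i\qquad(L>0).\tag{1}$$

We identify a schedule $v_i\in\{0,1\}^T$ with its set $S=\{s_1<\dots<s_m\}$ of online periods. Its summed start-up costs and its *commitment costs* are

$$\mathrm{DCU}_i^\Sigma(S)=\mathrm{CU}_i(\mathrm{PDT}_i+s_1-1)+\sum_{j=2}^m\mathrm{CU}_i(s_j-s_{j-1}-1),\qquad C_i(S)=B_i|S|+\mathrm{DCU}^\Sigma_i(S).$$

Both are zero for $S=\emptyset$.

Production costs are convex and piecewise linear. Unit $i$ owns a set $E_i$ of *segments*, and segment $e$ has capacity $P_e$ and marginal cost $A_e\ge0$. A minimal production level is a segment of marginal cost zero whose fuel cost is included in $B_i$. Given demands $d^t\ge0$, the Unit Commitment problem is

$$\min\ \sum_i C_i(v_i)+\sum_{t}\sum_e A_ep_e^t\quad\text{s.t.}\quad \sum_ep^t_e\ge d^t,\quad 0\le p_e^t\le P_ev_i^t\ \ (e\in E_i),\quad v_i\in\{0,1\}^T.\tag{UC}$$

We assume that it is feasible. Allowing a surplus is necessary for any approximation result: with minimal production levels and an equation for the demand, feasibility contains Subset Sum already for one period.

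For a set $E'$ of segments let $P_i(E')=\sum_{e\in E_i\cap E'}P_e$. For $H\subseteq\mathcal I$ with $r:=d^t-\sum_{i\in H}P_i(E')>0$, the *flow cover inequality* is

$$\sum_{i\notin H}\min\{P_i(E'),r\}\,v_i^t+\sum_{e\notin E'}p_e^t\ \ge\ r.\tag{2}$$

It clearly holds if some online unit outside $H$ has $P_i(E')\ge r$, and otherwise it follows from the demand constraint. Inequalities of this kind go back to Padberg et al. (1985); see also Carr et al. (2000) and Carnes and Shmoys (2008).

The relaxation **(LP)** arises from (UC) by allowing $v_i\in[0,1]^T$, adding all inequalities (2), and replacing $\mathrm{DCU}^\Sigma_i(v_i)$ by a variable $\mathrm{cu}_i$ with

$$(v_i,\mathrm{cu}_i)\in\operatorname{conv}(\operatorname{epi}(\mathrm{DCU}_i^\Sigma)).\tag{3}$$

For concave $\mathrm{CU}_i$, condition (3) is the system of BTIs. In general it has a shortest path formulation of size $O(T^2)$. The *integrality gap* is the ratio of the optimal values of (UC) and (LP).

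Without (2) the gap is unbounded already for one period. However, if each unit has one segment of capacity 1 and the demands are integral, then (2) is redundant. For such fleets our results concern the BTI formulation itself.

In Sections 3–6 we fix a feasible point of (LP) and write

$$z_i=B_i\sum_tv_i^t+\mathrm{cu}_i,\qquad y^t=\sum_eA_ep_e^t .$$

We let $Z>0$ be any number with $Z\ge\sum_iz_i+\sum_ty^t$.

The proofs rest on four observations:

1. Up to a constant factor, commitment costs are a subadditive function of the distances between online periods, summed over the schedule (Section 3).
2. If costs are compared only up to a factor $2^{O(\sqrt{\log T})}$, there are only $2^{O(\sqrt{\log T})}$ *types* of periods (Section 4).
3. Rounding at a cost of $O(\sqrt{\log T})\,Z$ leaves each period unserved with probability $2^{-\Omega(\sqrt{\log T})}$. This is small enough to repair every failure with the units of another period of the same type (Sections 5 and 6).
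4. Conversely, a demand profile can encode $\Omega(\sqrt{\log T})$ bits to which the start-up costs react independently (Sections 7 and 8).

## 3 The Commitment Costs of a Single Unit

For a function $f$ and $S=\{s_1<\dots<s_m\}\subseteq[T]$, put $s_0=0$ and

$$f[S]:=\sum_{j=1}^mf(s_j-s_{j-1}).$$

Let $N_\ell(S)$ be the number of intervals $[n\ell,(n+1)\ell)$ with $n\ge1$ that meet $S$.

**Lemma 1.** *Let $f$ be nondecreasing and subadditive with $f(0)=0$. Then*

*(a) $0\le f[S\cup\{t\}]-f[S]\le f(|t-s|)$ for all $t\in[T]$ and $s\in S\cup\{0\}$;*

*(b) $f[S]\ge\frac12f(\ell)\,N_\ell(S)$ for all integers $\ell\ge1$.*

*Proof.* (a) Let $t\notin S$. If $t>s_m$, the difference is $f(t-s_m)\le f(t-s)$. Otherwise $t$ lies between consecutive elements $a<b$ of $S\cup\{0\}$, and the difference is $f(t-a)+f(b-t)-f(b-a)$. This is nonnegative by subadditivity, and at most $\min\{f(t-a),f(b-t)\}$ by monotonicity.

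(b) At least half of the counted intervals have indices $n$ of the same parity. Keep one period of $S$ in each of these and delete all other periods. By (a), this does not increase $f[S]$, and all remaining distances are at least $\ell$. ∎

A unit that is needed at two times may be switched on in between to keep it warm. The cheapest way to bridge a distance $\ell$ costs

$$\varphi_i(\ell):=\min\Big\{\sum_{j}\big(B_i+\mathrm{CU}_i(\ell_j-1)\big)\ \Big|\ \ell_1+\ell_2+\dots=\ell,\ \ \ell_j\in\mathbb Z_{\ge1}\Big\},\qquad\varphi_i(0):=0.$$

Being online in period 1 costs $o_i:=B_i+\mathrm{CU}_i(\mathrm{PDT}_i)$. We will work with

$$G_i(S):=o_i+\varphi_i[S]\quad(S\neq\emptyset),\qquad G_i(\emptyset):=0 .$$

**Lemma 2.** *The function $\varphi_i$ is nondecreasing and subadditive. Every $S\ne\emptyset$ satisfies $o_i\le C_i(S)$ and $\varphi_i[S]\le C_i(S)$. Every $S$ has a superset $S'$ with $C_i(S')\le G_i(S)$, computable in polynomial time.*

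*Proof.* Concatenating decompositions gives subadditivity. Shortening the last part by one, or dropping it if it has length 1, gives monotonicity. The two bounds follow from $\varphi_i(\ell)\le B_i+\mathrm{CU}_i(\ell-1)$ and the monotonicity of $\mathrm{CU}_i$. For $S\neq\emptyset$, obtain $S'$ by adding period 1 and bridging all distances optimally. The first bridge costs $\varphi_i(s_1-1)\le\varphi_i(s_1)$. Optimal bridges are found by dynamic programming. ∎

It therefore suffices to construct sets $S_i$ with small $G_i(S_i)$. The next lemma is the only consequence of (3) that the rounding uses. We set $v_i^t=0$ for $t>T$.

**Lemma 3.** *For every unit $i$,*

*(a) $o_iv_i^t\le z_i$ for all $t$;*

*(b) $\varphi_i(\ell)\sum_{n\ge1}\max_{n\ell\le t<(n+1)\ell}v_i^t\le2z_i$ for all integers $\ell\ge1$;*

*(c) $\int_0^1G_i(\{t\mid v_i^t\ge\theta\})\,d\theta\le3z_i$.*

*Proof.* By (3), a convex function on $[0,1]^T$ that is at most $c\,C_i$ on all binary vectors is at most $c\,z_i$ at $v_i$. Together with Lemmas 1(b) and 2, this gives (a) and (b).

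For (c), put $\hat\varphi(0)=0$ and

$$\hat\varphi(\ell)=\min_{L\in[T]}\,(1+\ell/L)\,\varphi_i(L)\qquad(\ell\in[T]).$$

We have $\varphi_i(\ell)\le\lceil\ell/L\rceil\varphi_i(L)$ for every $L$, and $L=\ell$ is admissible. Hence $\varphi_i\le\hat\varphi\le2\varphi_i$ on $[T]$. The sequence $\hat\varphi$ is concave and nondecreasing, so $\hat\varphi(\ell)=\sum_{L=1}^T\omega_L\min\{\ell,L\}$ with $\omega_L\ge0$. Consider the convex function

$$\hat G(v)=o_i\max_tv^t+\sum_{L=1}^T\omega_L\sum_{x=1}^T\ \max_{x\le t<x+L}v^t .$$

For the vector of a set $S\ne\emptyset$, the inner sum equals $\sum_j\min\{s_j-s_{j-1},L\}$. Thus $\hat G(S)=o_i+\hat\varphi[S]$, which lies between $G_i(S)$ and $3C_i(S)$. Each maximum is the integral of its values on the level sets of $v$. The integral in (c) is therefore at most $\hat G(v_i)\le3z_i$. ∎

The decomposition into level sets in (c) is the one that Brandenberg et al. (2015) use to prove that the BTIs are sufficient.

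## 4 Blocks, Budgets and Types

We organize the periods in a tree with few levels and large degree. Nested time scales are a familiar device in leasing problems (Meyerson, 2005). Let

$$q:=\big\lceil\sqrt{\log(T+1)}\,\big\rceil,\qquad\beta:=2^q,\qquad\text{so that }\beta^q\ge T+1 .$$

For $0\le j\le q$, the *blocks of level $j$* are the nonempty sets $[n\beta^j,(n+1)\beta^j)\cap\{0,\dots,T\}$. Blocks of different levels are regarded as different. The single block of level $q$ is the *root*, and every other block has a *parent* one level up.

A block is *proper* if it does not contain 0. Let $U_j(t)$ be the block of level $j$ containing period $t$. It is proper iff $j\le j(t):=\lfloor\log_\beta t\rfloor$, and $j(t)\le q-1$.

For a proper block $U$ of level $j$, define

$$\mu(U):=\sum_i\varphi_i(\beta^j)\max_{t\in U}v_i^t,\qquad \nu(U):=\sum_{U'}\mu(U')+\sum_{t\in U}\Big(y^t+\frac ZT\Big),$$

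where $U'$ runs over $U$ and all its descendants. We call $\nu(U)$ the *budget* of $U$. By Lemma 3(b), the values $\mu(U)$ on one level sum to at most $2Z$. Hence

$$\sum_{U\text{ proper, of level }j}\nu(U)\le(2q+2)Z\qquad\text{for each }j.\tag{4}$$

The *type* of a period $t$ is the sequence

$$\Big(\big\lceil\log_\beta\big(T\,\nu(U_j(t))/Z\big)\big\rceil\Big)_{j=0,\dots,j(t)} .$$

**Lemma 4.** *There are at most $8\beta^2$ types. If $s$ and $t$ have the same type, then $j(s)=j(t)$, and $\nu(U_j(s))\le\beta\,\nu(U_j(t))$ for all $j\le j(t)$.*

*Proof.* The second statement is immediate. Every budget lies between $Z/T$ and $(2q+2)Z\le\beta^2Z$, and $T\le\beta^q$. So the entries of a type lie in $\{0,\dots,q+2\}$. They are nondecreasing in $j$, since the budget of a block includes those of its children. There are $\binom{2q+3}{q}\le2^{2q+3}$ nondecreasing sequences of length at most $q$ with such entries. ∎

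This is where the square root arises. The number of levels and the number of possible values are both about $\log T/\log\beta$, and our choice balances this against $\log\beta$.

We measure the costs of a unit against all budgets above a period at once. The *price* of unit $i$ in period $t$ is

$$\gamma_i^t:=\frac{o_i}Z+\sum_{j=0}^{j(t)}\frac{\varphi_i(\beta^j)}{\nu(U_j(t))}.$$

Lemma 3(a) and the definition of $\mu$ give

$$\sum_i\gamma_i^tv_i^t\le q+1.\tag{5}$$

## 5 Serving a Single Period

Let $g:=32q$ and $\Gamma:=(g+8)(q+1)$. A set $Y$ of units is *suitable for $t$* if $\sum_{i\in Y}\gamma_i^t\le\Gamma$ and the units in $Y$ can produce $d^t$ at production cost at most $2y^t$.

The units in $H^t:=\{i\mid v_i^t\ge1/g\}$ will always be online in period $t$. The following lemma describes which further units complete them to a suitable set. Its use of (2) follows Carr et al. (2000).

**Lemma 5.** *For each period $t$, either $H^t$ is suitable for $t$, or there are weights $\kappa_i^t\in[0,1]$, $i\notin H^t$, such that*

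*(a) $\sum_{i\notin H^t}\kappa^t_iv_i^t\ge\frac14$, and*

*(b) every $K\subseteq\mathcal I\setminus H^t$ with $\sum_{i\in K}\kappa^t_i\ge1$ has a subset $K'$ for which $H^t\cup K'$ is suitable for $t$.*

*The weights and $K'$ are computable in polynomial time, and only one inequality (2) per period is used.*

*Proof.* We drop the index $t$. By (5), the prices in $H$ sum to at most $g(q+1)$. Number the segments $1,\dots,n$ so that $A_1\le\dots\le A_n$, and put $A_0=0$. For $0\le k\le n$ let

$$r_k=d-\sum_{i\in H}P_i([k]),\qquad w_k=\sum_{e>k}p_e .$$

Let $m$ be the smallest index with $r_m\le0$ or $r_m>2w_m$. It exists because $w_n=0$.

Suppose that $Y\supseteq H$ satisfies $\sum_{i\in Y}P_i([m])\ge d$, and load its segments in order of their numbers. The load on the segments beyond $k$ is zero for $k\ge m$. For $k<m$ it is at most $r_k\le2w_k$. The production cost is thus at most

$$\sum_{k=0}^{n-1}(A_{k+1}-A_k)\,2w_k=2y.\tag{6}$$

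If $r_m\le0$, this shows that $H$ is suitable.

Otherwise let $\kappa_i'=\min\{P_i([m]),r_m\}/r_m$ for $i\notin H$. Inequality (2) for $H$ and $E'=[m]$ gives

$$\sum_{i\notin H}\kappa'_iv_i\ge1-w_m/r_m>\tfrac12 .$$

Put $\kappa_i=\kappa_i'$ if $\gamma_i\le4(q+1)\kappa_i'$, and $\kappa_i=0$ otherwise. By (5), the units set to zero contribute at most $\frac14$ to the last sum. This proves (a).

For (b), let $K'\subseteq K$ be inclusion-minimal with $\sum_{i\in K'}\kappa_i\ge1$. All its weights are positive and their sum is at most 2, so its prices sum to at most $8(q+1)$. Moreover $\sum_{i\in K'}P_i([m])\ge r_m$, so (6) applies to $H\cup K'$. ∎

## 6 Rounding the Fleet

Choose independent thresholds $\theta_i$, uniform in $(0,1]$, and put

$$S_i^0:=\{t\mid g\,v_i^t\ge\theta_i\}.$$

By Lemma 3(c),

$$\mathbb E\sum_iG_i(S_i^0)\le3gZ.\tag{7}$$

A period $t$ *succeeds* if the first case of Lemma 5 applies, or if the units $i\notin H^t$ with $t\in S_i^0$ have total weight at least 1. Otherwise it *fails*.

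For every period we fix a suitable set $Y^t$. If $t$ succeeds, Lemma 5 provides one whose units all have $t\in S_i^0$. If $t$ fails, we apply Lemma 5(b) to $K=\mathcal I\setminus H^t$. This is allowed because $v_i^t<1/g$ on $K$, so Lemma 5(a) gives $\sum_{i\in K}\kappa_i^t\ge g/4\ge1$.

Switching on $Y^t$ separately for every failed period would be too expensive. Instead, periods of the same type share their units. Let $c$ be a type and $U$ a block containing a period of type $c$. The *leader* $t(U,c)$ is the period of type $c$ in $U$ with the largest demand, the earliest one in case of ties. Leaders do not depend on the thresholds.

**Repair.** Start with $S_i:=S_i^0$. For each type $c$, visit the blocks $U$ that contain a period of type $c$, from the root downwards, and let $t=t(U,c)$.

1. If $U$ is the root or $t$ succeeds, set $Y(U,c):=Y^t$. Otherwise set $Y(U,c):=Y(\operatorname{parent}(U),c)$.
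2. If $U$ is proper and $t$ fails, add $t$ to $S_i$ for all $i\in Y(U,c)$.

Finally, replace each $S_i$ by its superset from Lemma 2, and serve each period $t$, of type $c$, with the units $Y(U_0(t),c)$.

**Lemma 6.** *There are numbers $\pi_t\ge0$, independent of the thresholds, with $\sum_t\pi_t\le8\beta^4\Gamma(2q+1)^2Z$, such that the repair yields a feasible solution of cost at most*

$$\sum_iG_i(S_i^0)+2Z+\sum_{t\text{ fails}}\pi_t .$$

*Proof.* Two properties hold after the visit of $(U,c)$.

(i) $Y(U,c)=Y^s$ for a period $s$ of type $c$ with $d^s\ge d^{t(U,c)}$. Either $s$ succeeds, or it is the leader of type $c$ at the root.

(ii) For every $i\in Y(U,c)$, the set $S_i\cup\{0\}$ meets $U$.

Property (i) follows by induction, since the leader of the parent has at least the demand of $t(U,c)$. Property (ii) is trivial if $0\in U$. Otherwise $t(U,c)\in S_i$, by success or by step 2. We now bound the three kinds of cost.

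*The terms $o_i$.* Suppose that $S_i^0=\emptyset$ and that $S_i$ becomes nonempty. By (i), unit $i$ then lies in $Y^s$ for a failed leader $s$ at the root. Suitability gives $\sum_{i\in Y^s}o_i\le\Gamma Z$. We charge $\Gamma Z$ to $s$.

*The terms $\varphi_i[S_i]$.* Consider step 2 at a proper block $U$ of level $j$, with failed leader $t$ and with $Y(U,c)=Y^s$ as in (i). This set was inherited from the parent. By (ii), each $i\in Y^s$ has an element of $S_i\cup\{0\}$ within distance $\beta^{j+1}$ of $t$. By Lemma 1(a), adding $t$ increases $\sum_i\varphi_i[S_i]$ by at most

$$\sum_{i\in Y^s}\varphi_i(\beta^{j+1})\ \le\ \beta\sum_{i\in Y^s}\varphi_i(\beta^j)\ \le\ \beta\,\Gamma\,\nu(U_j(s))\ \le\ \beta^2\Gamma\,\nu(U).$$

The three steps use subadditivity, the suitability of $Y^s$ for $s$ (note that $j\le j(t)=j(s)$), and Lemma 4.

*Production.* Each period $t$ is the leader of the proper block $U_0(t)=\{t\}$. By (ii), the units $Y(U_0(t),c)$ are online in $t$, and by (i) they can produce $d^t$. If $t$ succeeds, the production cost is at most $2y^t$, and these terms sum to at most $2Z$. If $t$ fails, the cost is at most

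$$2y^s\le2\nu(U_0(s))\le2\beta\,\nu(U_0(t))\le\beta^2\Gamma\,\nu(U_0(t)).$$

Accordingly, let $\pi_t$ be the sum of $2\beta^2\Gamma\nu(U)$ over all proper blocks $U$ in which $t$ is the leader of its type, plus $\Gamma Z$ if $t$ is a leader at the root. By (4), the periods of one type receive at most

$$\Gamma Z+2\beta^2\Gamma\,q(2q+2)Z\le\beta^2\Gamma(2q+1)^2Z$$

in total. Lemma 4 bounds the number of types, and Lemma 2 converts $G_i$ into commitment costs. ∎

It remains to show that failures are rare enough to pay for the numbers $\pi_t$. For the running time, the units are listed individually, and each $\mathrm{CU}_i$ is given by its rational values at the offline times that can occur.

**Theorem 7.** *The integrality gap of (LP) is $O(\sqrt{\log T})$. A solution of (UC) whose cost is within this factor of the value of (LP) can be computed deterministically in polynomial time.*

*Proof.* Put $\chi_t=0$ in the first case of Lemma 5, and otherwise

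$$\chi_t:=2\prod_{i\notin H^t}\Big(1-\tfrac12\kappa_i^t\,\mathbf 1[t\in S_i^0]\Big).$$

If $t$ fails, then $\chi_t\ge1$, because $\prod(1-a_i)\ge1-\sum a_i$ for $a_i\in[0,1]$. For $i\notin H^t$, the event $t\in S_i^0$ has probability $gv_i^t$. Independence and Lemma 5(a) give

$$\mathbb E\chi_t\le2e^{-g/8}=2e^{-4q}.$$

By Lemma 6, the cost of the solution is at most

$$\Psi:=\sum_iG_i(S_i^0)+2Z+\sum_t\pi_t\chi_t .$$

Using (7) and $\beta^4=16^q$, we obtain

$$\mathbb E\Psi\le\Big(96q+2+16\,(16e^{-4})^q\,\Gamma\,(2q+1)^2\Big)Z=\big(96q+O(1)\big)Z,$$

since $16e^{-4}<1$ and $\Gamma=O(q^2)$. This bounds the gap.

Each $S_i^0$ takes at most $T+1$ values, and $\Psi$ is a sum of products of functions of single thresholds. Its conditional expectations are therefore computable in polynomial time. Fixing the thresholds one after another gives $\Psi\le\mathbb E\Psi$ deterministically (Raghavan, 1988).

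Finally, we need not separate all inequalities (2). As in Carr et al. (2000), run the ellipsoid method with the objective bounded by $Z$. At each point that satisfies the other constraints, test only the at most $T$ inequalities (2) that Lemma 5 uses for this point. The method either finds a point that can be rounded, or proves that the value of (LP) exceeds $Z$. A binary search over $Z$ completes the algorithm. ∎

If the units cool down within a bounded time, the horizon drops out of the bound.

**Corollary 8.** *Let $\Lambda\ge2$ be an integer with $B_i+\mathrm{CU}_i(L)\le2\varphi_i(\Lambda)$ for all $i$ and $L$. Then Theorem 7 holds with $O(\sqrt{\log\Lambda})$ in place of $O(\sqrt{\log T})$. For the exponential costs (1) with $B_i>0$, it suffices that*

$$\Lambda\ge1+\max_i\max\{1/\lambda_i,\ (F_i+V_i)/B_i\}.$$

*Proof.* Split the horizon into the intervals $[n\Lambda,(n+1)\Lambda)\cap[T]$ and treat each as a separate instance. For $n\ge1$, use the initial offline time $\mathrm{PDT}_i+T$. The commitment costs of the pieces of a schedule $S$ sum to at least $C_i(S)$. By Lemmas 1(b) and 2, they sum to at most

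$$C_i(S)+2\varphi_i(\Lambda)N_\Lambda(S)\le5C_i(S).$$

So a point of (LP) restricts to points of the smaller relaxations with total value at most $5Z$. Solve each piece by Theorem 7 and concatenate.

For concave $\mathrm{CU}_i$, a decomposition of $\Lambda$ into $m$ parts costs at least $mB_i+\mathrm{CU}_i(\Lambda-m)$, which is concave in $m$. Hence $\varphi_i(\Lambda)=\min\{B_i\Lambda,\ B_i+\mathrm{CU}_i(\Lambda-1)\}$. For (1) and the stated $\Lambda$, both terms are at least $\frac12(B_i+F_i+V_i)$. ∎

## 7 Encoding a Covering Problem in the Demand

From now on, every unit has one segment of capacity 1 and marginal cost 0, and all demands are 0 or 1. In particular, (2) is redundant.

Let $D\ge2$ and $\emptyset\ne X\subseteq\{0,1\}^D$. A nonempty set $J\subseteq[D]$ *covers* $x\in X$ if $x_k=1$ for all $k\in J$. Let $\mathcal J$ be a family of such sets that covers $X$, and let $\tau\le|X|$ be the smallest size of a subfamily that does so. This is a form of the hypercube covering problem of Feldman (2006). We will use one unit for each $J\in\mathcal J$. Put

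$$W:=2D|X|,\qquad M:=2W|X|\le16^D,\qquad T\ge2^{9D^2}.$$

Each $x\in X$ is represented by the pattern

$$Q_x:=\Big\{\sum_{k=1}^Da_kM^{2k-1-x_k}\ \Big|\ a_1,\dots,a_D\in\{0,\dots,M-1\}\Big\}\subseteq[0,M^{2D}).$$

In base $M$, the bit $x_k$ decides which of the digits $2k-2$ and $2k-1$ is free. Every pattern has $M^D$ elements.

The range $(T/2,T]$ contains at least $2^{D^2-1}-2\ge|X|$ intervals of the form $[nM^{2D},(n+1)M^{2D})$. Assign a different one to each $x$, and let $R_x=nM^{2D}+Q_x$ be the corresponding translate. The demand is 1 on $\bigcup_xR_x$ and 0 elsewhere.

The bit $x_k$ is visible at the time scale $\ell_k:=M^{2k-1}$. Call the intervals $[n\ell_k,(n+1)\ell_k)$ the *$k$-intervals*. Counting the free digits at positions $2k-1$ and higher shows:

$$\begin{aligned}&\text{if }x_k=1,\text{ then }R_x\text{ meets exactly }M^{D-k}\ k\text{-intervals;}\\&\text{if }x_k=0,\text{ then every }k\text{-interval contains at most }M^{k-1}\text{ periods of }R_x.\end{aligned}\tag{8}$$

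The concave function $h_k(\ell):=M^{k-D}\min\{1,\ell/\ell_k\}$ detects this difference. For $S\subseteq(T/2,T]$,

$$\tfrac12M^{k-D}N_{\ell_k}(S)\ \le\ h_k[S]\ \le\ 2M^{k-D}N_{\ell_k}(S).\tag{9}$$

The lower bound is Lemma 1(b) and holds for every $S\subseteq[T]$. For the upper bound, the step into a $k$-interval costs at most $M^{k-D}$, and so do all steps within it together.

**Lemma 9.** *Suppose that each unit $J\in\mathcal J$ satisfies $\mathrm{CU}_J(\mathrm{PDT}_J)\ge W$ and*

$$B_J+\mathrm{CU}_J(\ell-1)\ge\sum_{k\in J}h_k(\ell)\qquad\text{for all integers }\ell\ge1 .$$

*Then every solution of (UC) costs at least $W\tau$.*

*Proof.* Each unit that is ever online costs at least $W$. If these units cover $X$, we are done.

Otherwise some $x\in X$ is not covered. Let unit $J$ have the schedule $S\ne\emptyset$, containing $m_J$ periods of $R_x$. There is a $k\in J$ with $x_k=0$, so (8) and (9) give

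$$C_J(S)\ge h_k[S]\ge\tfrac12M^{k-D}\,m_J\,M^{1-k}=\tfrac12M^{1-D}m_J .$$

Since $\sum_Jm_J\ge M^D$, the total cost is at least $M/2=W|X|\ge W\tau$. ∎

Exponential start-up costs can realize the sets $J$ with one element. This suffices to match Theorem 7.

**Theorem 10.** *For every sufficiently large $T$ there is an instance with exponential start-up costs, identical capacities and demands in $\{0,1\}$ for which (LP) has integrality gap $\Omega(\sqrt{\log T})$.*

*Proof.* Let $D$ be the largest even number with $2^{9D^2}\le T$. Let $X$ consist of all vectors with exactly $D/2$ ones, and let $\mathcal J$ consist of the singletons. Then $\tau=D/2+1$. Unit $k\in[D]$ has start-up costs (1) and

$$B_k=M^{k-D}/\ell_k,\qquad F_k=M^{k-D},\qquad V=2W,\qquad\lambda=\frac1{VT^2},\qquad\mathrm{PDT}=\frac1\lambda .$$

We have $\mathrm{CU}_k(\mathrm{PDT})\ge V(1-e^{-1})\ge W$, as well as $B_k=h_k(1)$ and $F_k\ge h_k(\ell)$ for all $\ell$. By Lemma 9, the optimal value of (UC) is at least $WD/2$.

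Let $S_k$ consist of period 1 and of all $k$-intervals that meet some $R_x$ with $x_k=1$. Period 1 costs at most $B_k+F_k+V\le2+2W$. Every later start-up costs at most $F_k+V\lambda T=F_k+1/T$, so each $k$-interval costs at most $2M^{k-D}+1/T$. By (8), there are at most $|X|M^{D-k}$ of these intervals, and there are also at most $T$. Hence

$$C_k(S_k)\le2W+2|X|+3\le4W .$$

Let unit $k$ follow $S_k$ with weight $2/D$ and stay offline otherwise. Set $p_k^t=v_k^t$ in the periods with demand 1, and $p_k^t=0$ elsewhere. Each period of $R_x$ lies in exactly $D/2$ of the sets $S_k$, so the demand is met. This point of (LP) has value at most $8W$, and the gap is at least $D/16$. ∎

## 8 The Limits of Multi-Unit Inequalities

Brandenberg et al. (2015) suggest deriving multi-unit inequalities from events such as a steep rise in demand. We first show that inequalities confined to a window of time cannot improve the order of the gap.

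Write $\mathrm{cu}_i=\sum_t\mathrm{cu}_i^t$, where in integral solutions $\mathrm{cu}_i^t$ is at least the start-up cost incurred in period $t$. Call a valid linear inequality *local* if it involves only the variables $v^t,p^t,\mathrm{cu}^t$ of at most $T/2$ consecutive periods. It may involve all units.

**Proposition 11.** *Theorem 10 remains true if all local inequalities are added to (LP).*

*Proof.* Take the point constructed in that proof, with the start-up costs as they were charged there. That is, $\mathrm{cu}_k^1=\frac2D(F_k+V)$, $\mathrm{cu}_k^t=\frac2D(F_k+1/T)$ in the first period of each $k$-interval of $S_k$, and $\mathrm{cu}_k^t=0$ elsewhere. Its value is at most $8W$. It suffices to show that on each window it is an average of integral solutions.

Suppose that the window does not contain period 1. Put all units online in period 1. For each $x$, choose $k$ with $x_k=1$ uniformly at random. Let unit $k$ serve $R_x$, online on the $k$-intervals that meet $R_x$, and charge $F_k+1/T$ for each of them. The average agrees with our point in periods $2,\dots,T$.

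Suppose that the window contains period 1. Then it contains no demand. Put each unit online in period 1 with probability $2/D$, charging $F_k+V$. Keep all units offline in the remaining periods up to $T/2$, and online afterwards. The average agrees with our point on the window. ∎

General concave functions can realize every set $J$. This rules out all tractable inequalities, local or not. We use the reduction behind the main theorem of Khot and Saket on minimizing formulas in disjunctive normal form (DNF).

**Theorem 12** (Khot and Saket, 2008). *For every $\varepsilon>0$ there is a deterministic algorithm with running time $n^{\operatorname{polylog}n}$ that maps a SAT instance of size $n$ to a number $s$ and the truth table of a function $f:\{0,1\}^\delta\to\{0,1\}$, such that*

- *if the instance is satisfiable, then $f$ has a DNF with at most $s$ terms;*
- *otherwise, every DNF of $f$ has more than $\delta^{1-\varepsilon}s$ terms.*

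**Theorem 13.** *Let $0<\varepsilon<\frac12$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no polynomial algorithm approximates the optimal value of (UC) within a factor $(\log T)^{1/2-\varepsilon}$. This holds for concave, increasing, piecewise linear start-up costs, identical capacities and demands in $\{0,1\}$.*

*Proof.* Take $f$ and $s$ from Theorem 12. We may assume that $f$ is not constant and that $\delta$ is large, since otherwise its smallest DNF is found directly.

Let $D=2\delta$, with one coordinate for each literal. Let $X$ consist of the vectors of literal values of the points in $f^{-1}(1)$. Let $\mathcal J$ consist of the at most $3^\delta$ consistent terms that imply $f$, viewed as sets of literals. Then $\tau$ is the smallest number of terms in a DNF of $f$.

Put $T=2^{9D^2}$ and $\psi_J=\sum_{k\in J}h_k$. Give unit $J$ the data

$$B_J=\psi_J(1),\qquad\mathrm{CU}_J(L)=\psi_J(L+1)-\psi_J(1)+L/T,\qquad\mathrm{PDT}_J=WT .$$

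The function $\mathrm{CU}_J$ is concave, increasing and piecewise linear, and Lemma 9 applies.

Conversely, take a cover of size $\tau$ and assign each $x\in X$ to one of its members that covers $x$. Let the schedule $S_J$ be the union of the sets $R_x$ assigned to $J$, and let $n_J$ be their number. Since $\psi_J\le D$, (8) and (9) give

$$C_J(S_J)\le W+D+1+\psi_J[S_J]\le W+D+1+2Dn_J .$$

Now $\sum_J2Dn_J=W$ and $D+1\le W$. Therefore the optimal value of (UC) satisfies

$$W\tau\le\mathrm{OPT}\le3W\tau .$$

We have $\log T=36\delta^2$, and $3(36\delta^2)^{1/2-\varepsilon}<\delta^{1-\varepsilon}$ for large $\delta$. An approximation as in the statement thus separates the two cases of Theorem 12. The truth table has size $2^\delta\le n^{\operatorname{polylog}n}$, so $\delta\le\operatorname{polylog}n$. Our instance has size $2^{O(\delta^2)}$, which is again quasi-polynomial in $n$. ∎

The value of a relaxation approximates $\mathrm{OPT}$ within its integrality gap. This gives the answer to the question on multi-unit inequalities.

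**Corollary 14.** *Under the assumption of Theorem 13, no relaxation of (UC) whose value is computable in polynomial time has integrality gap at most $(\log T)^{1/2-\varepsilon}$ for all concave start-up costs. This includes (LP) strengthened by any class of valid inequalities with polynomial separation, and every extended formulation constructible in polynomial time.*

## 9 Conclusion

Once the start-up costs of each unit are modeled exactly and flow covers are added, the coupling through the demand causes a gap of $\Theta(\sqrt{\log T})$ in the worst case. For general concave costs, the exponent $1/2$ is also the threshold of approximability, so the BTIs and flow covers already attain the best exponent available to a tractable formulation. These are worst-case statements. We have not optimized the constants, and the instances of Section 7 are far longer than practical horizons.

Three questions remain open. First, Theorem 13 loses an $\varepsilon$ in the exponent. Second, its proof needs units that react to many time scales, whereas an exponential start-up cost function has only two. For exponential costs, inequalities that span more than half of the horizon might therefore still give a constant gap. Third, Theorem 7 does not cover ramping limits, minimum up- and downtimes, transmission constraints or periods of unequal length.
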